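# Doubly-Valid Sharp Sensitivity Analysis Requires a Bound on the ROC Curve of the Unmeasured Confounder

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider bounds on the average treatment effect when an unmeasured confounder has limited influence on treatment. Under the marginal sensitivity model (MSM), Dorn, Guo and Kallus found estimators of the sharp bounds that are *doubly valid*: they do not understate the bounds if either the propensity model or the outcome model is correct. We determine which sensitivity models admit such estimators. Our class contains every restriction on the conditional laws of the latent propensity score that permits unconfoundedness and is closed under pooling of populations. In this class, a sharp and doubly valid estimator exists if and only if the model is equivalent to one fixed upper bound on the ROC curve of the confounder. It follows that the MSM, with possibly unequal upper and lower limits, is the only worst-case model with this property. Outside the ROC family, a propensity error of size $r$ costs every estimator order $r^2$, even if the outcome distribution is known. Inside the family, which includes Gaussian confounders with unbounded odds ratios, we construct doubly valid and efficient estimators.

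## 1 Introduction

A sensitivity analysis limits the strength of unmeasured confounding and reports the effects compatible with that limit. The limit can be placed on odds ratios (Rosenbaum, 2002; Tan, 2006), differences of probabilities (Masten and Poirier, 2018), divergences (Jin, Ren and Zhou, 2022) or second moments (Zhang and Zhao, 2022). The choice is usually argued on grounds of interpretability. This paper shows that it also decides whether the sensitivity analysis can be as robust as the primary analysis it is meant to check.

Our starting point is Dorn, Guo and Kallus (2021), henceforth DGK. Under Tan's marginal sensitivity model (MSM), they estimate the sharp bounds on the average treatment effect (ATE) efficiently. Their bounds stay valid when either the propensity score or an outcome regression is misspecified, a property they named double validity. It has since been obtained for regularized estimators (Tan, 2022), conditional effects (Oprescu et al., 2023) and survival outcomes (Baitairian et al., 2026). DGK suggested that it might recur in other models. We answer this question for sharp ATE bounds.

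1. **Characterization.** A model admits a sharp and doubly valid estimator if and only if it has the same bounds as an *ROC model*. An ROC model requires the ROC curve of the confounder, viewed as a classifier of treatment, to lie below one fixed curve in every covariate stratum. The necessity holds over all estimators and assumes no smoothness of the model.

2. **Uniqueness of the MSM.** Among models that constrain only the range of the latent propensity score, double validity singles out the MSM. The odds ratio scale is thus a consequence of a robustness requirement. Rosenbaum's model and $c$-dependence fail. So do strictly convex $f$-divergence balls and average-case budgets, unless they are vacuous.

3. **Rates.** Outside the ROC family, a propensity error $r$ forces an estimation error of order $r^2$, even with a known outcome distribution. The familiar product-of-rates guarantee is therefore unavailable. For models that act stratum by stratum, under a continuity condition, root-$n$ inference needs propensity smoothness at least $d/4$.

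4. **Estimators.** Every ROC model has explicit sharp bounds and doubly valid, doubly sharp estimators. Their Wald limits are valid under misspecified quantiles and efficient under rate conditions like those of DGK.

Earlier results are sufficient conditions for particular models. The closest is Jin, Ren and Zhou (2022), who obtain DGK-type guarantees for each counterfactual mean under $f$-divergence constraints. They note that subtracting these bounds need not be sharp for the ATE, as do Yadlowsky et al. (2022) for Rosenbaum's model. We show that no doubly valid method can remove this slack. Dorn and Yap (2023) and Masten, Poirier and Ren (2025) unify identification under general interval constraints. Our results show that these models differ sharply once the propensity score must be estimated. For point-identified parameters, related characterizations and dichotomies are due to Rotnitzky, Smucler and Robins (2021) and Jin and Syrgkanis (2025).

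Several tools are borrowed. Ordering binary experiments by their ROC curves goes back to Blackwell (1953), and ROC models are the analogue of $f$-differential privacy (Dong, Roth and Su, 2022). Their bounds are distortion risk measures (Wang, 2000; Kusuoka, 2001). Our lower bounds hide fine-scale variation in the manner of Donoho (1988), Robins and Ritov (1997) and Barber (2020), in the framework of Balakrishnan, Kennedy and Wasserman (2023). Our estimators adapt DGK and the weak duality argument of Ji, Lei and Spector (2023). The main new step is the rigidity argument that turns robustness into a single ROC curve.

Section 2 sets up the problem and Section 3 derives the bounds. Section 4 gives the characterization and the lower bounds, and Section 5 gives the estimators. Section 6 treats existing models and Section 7 concludes. Proofs are in the appendix.

## 2 Sensitivity assumptions and problem statement

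We observe $n$ independent copies of $(X,Z,Y)\sim P$, where $X$ takes values in a standard Borel space, $Z$ is binary and $Y=Y(Z)$. Both potential outcomes lie in $[0,1]$. An unobserved variable $U$ satisfies $(Y(0),Y(1))\perp Z\mid X,U$.

Let $\pi=\mathbb P(Z=1\mid X,U)$ be the latent propensity score, and let $\nu_x$ be its law given $X=x$. The mean $m(\nu_x)$ of this law is the observed propensity score $e(x)$. A stratum in which $\nu_x$ is a point mass is unconfounded. Write $\mathcal N$ for the set of laws on $[0,1]$ with mean in $(0,1)$. Write $\Xi$ for the set of laws on $\mathcal N$ under which $m(\nu)$ is bounded away from zero and one.

**Definition 1 (Sensitivity model).** A *sensitivity model* is a set $\mathcal M\subseteq\Xi$ with two properties.

- (a) *Unconfoundedness is allowed.* $\mathcal M$ contains every $\xi\in\Xi$ that is concentrated on point masses.
- (b) *Populations may be pooled.* $\mathcal M$ is convex.

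The sharp upper bound $\psi_{\mathcal M}(P)$ is the supremum of $\mathbb E[Y(1)-Y(0)]$ over full-data laws that induce $P$ and have $\mathrm{Law}(\nu_X)\in\mathcal M$.

Lower bounds follow by replacing $Y$ with $1-Y$, so we discuss only upper bounds.

Property (b) pools populations while keeping their strata distinct. It does not require convexity within a stratum. In particular, Definition 1 covers every *stratumwise* model, which requires $\nu_X\in\mathcal C$ almost surely for an arbitrary Borel set $\mathcal C$ containing the point masses. It also covers average-case restrictions such as $\mathbb E[c(\nu_X)]\le1$, where $c\ge0$ vanishes on point masses.

A stratumwise model is *worst-case* if membership in $\mathcal C$ depends only on $m(\nu)$ and the two endpoints of the support of $\nu$. One example is the MSM with limits $\Lambda_1,\Lambda_2\in[1,\infty]$:
$$\Lambda_1^{-1}\le \frac{\pi}{1-\pi}\Big/\frac{e(X)}{1-e(X)}\le\Lambda_2 .\tag{1}$$
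Tan's model has $\Lambda_1=\Lambda_2$.

**Notations.** To treat the two arms alike, put $\tilde Y=ZY+(1-Z)(1-Y)$ and
$$S_z(y\mid x)=P(\tilde Y>y\mid X=x,Z=z).$$
We call $S=(S_0,S_1)$ the outcome model. We set $e_1=e$ and $e_0=1-e$. The estimand under unconfoundedness is $\psi_{\rm unc}(P)=\mathbb E[\mathbb E(Y\mid X,Z=1)-\mathbb E(Y\mid X,Z=0)]$. The $L^2(P)$ norm is $\|\cdot\|_2$.

**Condition 1 (Primitives).**

- (a) $\epsilon\le e(X)\le1-\epsilon$ for some $\epsilon>0$.
- (b) $0<S_z(y\mid x)<1$ for all $x$, $z$ and $y\in(0,1)$.
- (c) Up to a one-to-one measurable recoding, $X=(X',V)$, where $V$ is uniform and independent of $(X',Z,Y)$.

Part (b) says that $0$ and $1$ are in the support of the outcome. The spare coordinate in (c) can always be generated by the analyst, and only serves to make strata divisible. Let $\mathcal P_\epsilon$ be the laws satisfying Condition 1 with a given $\epsilon$, and let $\mathcal P=\bigcup_\epsilon\mathcal P_\epsilon$. Two models are *equivalent* if their sharp bounds agree on $\mathcal P$.

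An *estimator* $\hat\psi_n$ is any measurable function of the sample. It may depend in any way on a working propensity score $\hat e$ and a working outcome model $\hat S$. These are regarded as fixed, for example because they were fitted on other data.

**Definition 2 (Sharpness and validity).** Consider all $\epsilon>0$, all sequences $P_n\in\mathcal P_\epsilon$, and all sequences of working models with $\epsilon\le\hat e\le1-\epsilon$. An estimator is

- *sharp* if $\hat\psi_n=\psi_{\mathcal M}(P_n)+o_P(1)$ whenever both working models are exactly correct;
- *outcome-valid* if $\hat\psi_n\ge\psi_{\mathcal M}(P_n)-o_P(1)$ whenever $\hat S$ is exactly correct;
- *doubly valid* if this inequality holds whenever $\hat e$ or $\hat S$ is exactly correct.

Sequences $P_n$ are needed for the definition to have content. For a single fixed $P$, one could discard the working models and use universally consistent regression. The definition asks nothing when the working models are only approximately correct, which strengthens our impossibility results.

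## 3 Partial identification and ROC curves

### 3.1 Formulation using ROC curves

Fix $\nu\in\mathcal N$ with mean $m$. The laws of $\pi$ among treated and control units are $G_1(dp)=p\,\nu(dp)/m$ and $G_0(dp)=(1-p)\nu(dp)/(1-m)$. The *ROC curve* of the confounder is
$$R_\nu(u)=\max\Big\{\textstyle\int\tau\,dG_0:\ 0\le\tau\le1,\ \int\tau\,dG_1\le u\Big\}.$$
Thus a trait determined by $U$ that has prevalence $u$ among the treated has prevalence at most $R_\nu(u)$ among the controls.

Let $\mathcal R$ be the set of continuous, concave, nondecreasing maps $R:[0,1]\to[0,1]$ with $R(1)=1$. Exchanging the two arms replaces $R$ by its reflection
$$R^*(t)=1-\min\{u:R(u)\ge1-t\}.$$
Define
$$A_x(R)=\int_0^1\{R(S_1(y\mid x))-S_1(y\mid x)\}\,dy,\qquad B_x(R)=\int_0^1\{R^*(S_0(y\mid x))-S_0(y\mid x)\}\,dy .$$

**Proposition 1.** *For every sensitivity model and every $P\in\mathcal P$,*
$$\psi_{\mathcal M}(P)=\psi_{\rm unc}(P)+\sup\ \mathbb E\big[\{1-e(X)\}A_X(R_\nu)+e(X)B_X(R_\nu)\big].\tag{2}$$
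*The supremum is over random $\nu$, jointly distributed with $X$, such that $m(\nu)=e(X)$ and $\mathrm{Law}(\nu)\in\mathcal M$.*

In particular, $\psi_{\mathcal M}(P)$ depends only on the law of $(e(X),S(\cdot\mid X))$. It is concave in that law, because feasible couplings can be mixed.

### 3.2 ROC models

**Definition 3 (ROC model).** For $R\in\mathcal R$, the *ROC model with curve $R$* requires $R_{\nu_X}\le R$ almost surely.

Every curve in $\mathcal R$ occurs at every propensity score, so the supremum in (2) is attained at $R_\nu=R$. Put $R_1=R$ and $R_0=R^*$. The sharp bound is then
$$\psi_R(P)=\mathbb E[\tilde Y-1+\rho_{1-Z}(X)],\qquad \rho_z(x)=\int_0^1R_z(S_z(y\mid x))\,dy.\tag{3}$$
Three examples show the range of the family.

- The MSM (1) is the ROC model with
$$R(u)=\min\{\Lambda_1u,\ 1-(1-u)/\Lambda_2\},\qquad u>0.\tag{4}$$
- A bound $\delta$ on the total variation distance between $G_0$ and $G_1$ gives $R(u)=\min\{u+\delta,1\}$.
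- The *Gaussian model* has $R(u)=\Phi(\Phi^{-1}(u)+\delta)$. It holds if $U$ is multivariate normal given $(X,Z)$, with a common covariance in the two arms and Mahalanobis imbalance at most $\delta$. Such confounders have unbounded odds ratios.

## 4 Theory for existence of doubly-valid estimators

### 4.1 Sharpness and validity

Call $P'\in\mathcal P$ a *refinement* of $P\in\mathcal P$ if it is a law of $((X,W),Z,Y)$ with marginal $P$ and with $Y\perp W\mid X,Z$. A refinement adds a covariate that may change the propensity score but leaves the outcome model alone.

**Theorem 1 (Characterization of double validity).** *For any sensitivity model $\mathcal M$, the following are equivalent.*

- *(i) Some estimator is sharp and doubly valid.*
- *(ii) Some estimator is sharp and outcome-valid.*
- *(iii) $\psi_{\mathcal M}(P')\le\psi_{\mathcal M}(P)$ whenever $P'$ refines $P$.*
- *(iv) $\mathcal M$ is equivalent to an ROC model.*

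*In that case the curve $R$ is unique, and $R_\nu\le R$ almost surely under every $\xi\in\mathcal M$. If $\mathcal M$ is stratumwise, then $R$ is also a limit of curves $R_\nu$ with $\nu\in\mathcal C$.*

The intuition is as follows. If the propensity model cannot be trusted, a stratum with propensity $e$ looks the same as a fine mixture of strata whose propensities average to $e$. So the bound must be concave in $e$.

The $Y(1)$ term in (2) carries the factor $1-e$, and its concavity means that the permitted confounding cannot shrink as $e$ grows. The $Y(0)$ term carries the factor $e$ and gives the reverse conclusion. If the permitted curves do not depend on $e$, the bound is a maximum of linear functions of $e$. Such a maximum is concave only when one curve is worst for both arms. Requiring this for all outcome laws forces a largest curve.

**Corollary 1 (Uniqueness of the MSM).** *A worst-case model admits a sharp and doubly valid estimator if and only if it is equivalent to (1) for some constants $\Lambda_1,\Lambda_2\in[1,\infty]$. If the model is also symmetric in the two arms, one may take $\Lambda_1=\Lambda_2$.*

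### 4.2 Rates

The failure persists when the propensity score is estimated consistently. For $P\in\mathcal P_\epsilon$, let $\mathcal U(P,r)$ be the set of $Q\in\mathcal P_\epsilon$ that have the same covariate law and outcome model as $P$ and satisfy $\|e_Q-e_P\|_2\le r$. The statistics below may use full knowledge of $P$.

**Theorem 2 (No product of rates).** *Suppose $\mathcal M$ is not equivalent to an ROC model. Then there are $\epsilon,\gamma>0$ and $P\in\mathcal P_\epsilon$ such that the following hold for every $n$ and every $r\in(0,1]$.*

*(i) Every statistic $T$ satisfies*
$$\sup_{Q\in\mathcal U(P,r)}Q^n\big(|T-\psi_{\mathcal M}(Q)|\ge\gamma r^2/2\big)\ge1/2.$$

*(ii) If $T$ is an upper confidence limit for $\psi_{\mathcal M}$ with coverage at least $1-\alpha$ on $\mathcal U(P,r)$, then*
$$P^n\big(T\ge\psi_{\mathcal M}(P)+\gamma r^2\big)\ge1-\alpha.$$

In an ROC model with known $S$, the sample average in (3) has error $O_P(n^{-1/2})$ for every $r$. Thus a known outcome model either makes the propensity score unnecessary, or leaves root-$n$ inference dependent on $r=O(n^{-1/4})$. There is no intermediate case.

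A similar obstruction holds over smoothness classes.

**Theorem 3 (Smooth propensity scores).** *Let $\mathcal M$ be stratumwise and not equivalent to an ROC model. Suppose that, when $e$ and $S$ do not vary with $x$, the bound is continuous in $e$ for each $S$. Fix $s>0$ and $\alpha\in(0,1/2)$, and let $X'$ be uniform on $[0,1]^d$. Let $\mathcal H$ be the set of propensity scores $[0,1]^d\to[\epsilon,1-\epsilon]$ with Hölder-$s$ norm at most one.*

*There are $\epsilon,c>0$ and a known outcome model such that the following holds for large $n$. Any upper confidence limit with coverage at least $1-\alpha$ on $\mathcal H$ exceeds the sharp bound by at least $c\,n^{-4s/(4s+d)}$, with probability at least $1-2\alpha$, at some member of $\mathcal H$.*

This rate is slower than $n^{-1/2}$ when $s<d/4$.

## 5 Doubly-valid/doubly-sharp estimators for ROC models

### 5.1 The estimators

Fix $R\in\mathcal R$. Define a measure $\kappa_z$ on $(0,1]$ by letting $\kappa_z([s,1])$ be the left derivative of $R_z$ at $s$. Then
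$$R_z(s)=R_z(0)+\int\min(s,u)\,\kappa_z(du),\qquad\int u\,\kappa_z(du)\le1.\tag{5}$$
Let $q_u(x,z)=\min\{y\in[0,1]:S_z(y\mid x)\le u\}$ be the upper $u$-quantile of $\tilde Y$. Take any working quantiles $\hat q_u$ with values in $[(1-Lu)_+,1]$, where $L\ge1$ is a truncation constant. Form the transformed outcome and its regression:
$$g_z(x,y)=R_z(0)+\int\big[u\,\hat q_u(x,z)+\{y-\hat q_u(x,z)\}_+\big]\kappa_z(du),$$
$$\varrho_z(x)=\mathbb E[g_z(x,\tilde Y)\mid X=x,Z=z].$$
The integrand is at most $(1+L)u$. Hence $0\le g_z\le1+L$, even if $R$ has infinite slope at zero.

Given an estimate $\hat\rho_z$ of $\varrho_z$, put $\hat\eta=(\hat e,\hat q,\hat\rho)$ and
$$\phi(X,Z,Y;\hat\eta)=\tilde Y-1+\hat\rho_{1-Z}(X)+\frac{\hat e_{1-Z}(X)}{\hat e_Z(X)}\big\{g_Z(X,\tilde Y)-\hat\rho_Z(X)\big\}.$$
For Tan's model with $\hat q_1=0$, this is the estimating function of DGK.

**Proposition 2.** *For fixed $\hat\eta$ with $\hat\rho$ bounded and $\hat e$ bounded away from zero and one,*
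$$\mathbb E[\phi]-\psi_R(P)=\Delta(\hat q)+\sum_{z=0}^1\mathbb E\Big[\frac{(e_z-\hat e_z)(\varrho_z-\hat\rho_z)}{\hat e_z}\Big],\tag{6}$$
*where $\Delta(\hat q)=\sum_z\mathbb E[e_{1-z}(\varrho_z-\rho_z)]\ge0$. If $\hat q_u=\max\{q_u,1-Lu\}$, then $\Delta(\hat q)\le\max_z\int_{(0,1/L)}u\,\kappa_z(du)$, which tends to zero as $L\to\infty$.*

### 5.2 Estimation and inference

Split the sample into a fixed number of folds of nearly equal size. For each observation, evaluate $\phi$ with nuisances fitted on the other folds, and call the result $\hat\phi_i$. Set
$$\hat\psi=\frac1n\sum_i\hat\phi_i,\qquad\hat\sigma^2=\frac1{n(n-1)}\sum_i(\hat\phi_i-\hat\psi)^2 .$$
The assumptions below apply to each fold and each $z$.

**Theorem 4 (Validity, sharpness and efficiency).** *Fix $P\in\mathcal P_\epsilon$ and $L$. Suppose $\epsilon\le\hat e\le1-\epsilon$ and $0\le\hat\rho_z\le1+L$.*

*(i) If $\|\hat e-e\|_2=o_P(1)$ or $\|\hat\rho_z-\varrho_z\|_2=o_P(1)$, then $\hat\psi\ge\psi_R(P)-o_P(1)$. If also $\int\|\hat q_u(\cdot,z)-q_u(\cdot,z)\|_2\,\kappa_z(du)=o_P(1)$, then $\hat\psi=\psi_R(P)+o_P(1)$.*

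*(ii) Suppose $\|\hat e-e\|_2$ and $\|\hat\rho_z-\varrho_z\|_2$ are both $o_P(1)$, with product $o_P(n^{-1/2})$. Suppose $g_Z(X,\tilde Y)$ converges in $L^2(P)$, in probability, to a fixed and possibly incorrect limit. Then*
$$\liminf_n\ \mathbb P\big(\psi_R(P)\le\hat\psi+z_{1-\alpha}\hat\sigma\big)\ge1-\alpha .$$

*(iii) Suppose the conditions on $\hat e$ and $\hat\rho_z$ in (ii) hold, $Y$ has conditional densities between $1/L$ and $L$, and*
$$\int\|\hat q_u(\cdot,z)-q_u(\cdot,z)\|_2^2\,\kappa_z(du)=o_P(n^{-1/2}).$$
*Then $\hat\psi$ is asymptotically normal and efficient for (3) in the nonparametric model, and the coverage in (ii) tends to $1-\alpha$.*

## 6 Illustration in existing models

**Corollary 2.** *No estimator is sharp and doubly valid under*

- *(a) Rosenbaum's model, in which any two latent odds in a stratum differ by a factor of at most $\Gamma\in(1,\infty)$;*
- *(b) $c$-dependence, $|\pi-e(X)|\le c$ with $0<c<1$, or the risk ratio model $\Lambda^{-1}\le\pi/e(X)\le\Lambda$ with $1<\Lambda<\infty$.*

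*The same holds for the following models, unless their bounds equal the no-assumption bounds of Manski (1990) throughout $\mathcal P$:*

- *(c) the $f$-sensitivity model, which bounds $D_f(G_0\|G_1)$ and $D_f(G_1\|G_0)$ by a constant $\delta>0$ in every stratum, with $f$ strictly convex;*
- *(d) any average-case model $\mathbb E[c(\nu_X)]\le1$, where $c\ge0$ vanishes on point masses and is finite on two-point laws in $(0,1)$.*

An analyst who keeps one of these models and insists on validity must give up sharpness. The next result bounds the loss from below. For a stratumwise model and $j\in\{0,1\}$, let $\mathcal K_j$ be the set of limits of $R_\nu$ along sequences in $\mathcal C$ with $m(\nu)\to j$.

**Proposition 3.** *In a stratumwise model, at every $P\in\mathcal P$ and with both working models correct, every outcome-valid estimator satisfies*
$$\hat\psi_n\ge\psi_{\rm unc}(P)+\mathbb E\Big[\{1-e(X)\}\sup_{\mathcal K_0}A_X+e(X)\sup_{\mathcal K_1}B_X\Big]-o_P(1).$$

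In models (a) and (c), the permitted curves do not depend on $e$. The right side is then the difference of the sharp bounds on the two counterfactual means, and regression adjustment with the correct $S$ attains it. So the common practice of subtracting the two bounds is optimal among outcome-valid methods.

For example, let $Z$ and $Y$ be independent fair coins in every stratum. Under Rosenbaum's model, (2) is the maximum of $\frac12-\frac14(\Lambda_1^{-1}+\Lambda_2^{-1})$ over $\Lambda_1\Lambda_2\le\Gamma$. At $\Gamma=4$ the sharp bound is $0.25$, but every outcome-valid estimator reports at least $0.30$ in the limit.

Under $c$-dependence, the constant curve $1$ lies in both $\mathcal K_0$ and $\mathcal K_1$. An outcome-valid estimator can then never improve on Manski's bound, however small $c>0$ is.

## 7 Discussion

Within the class of Definition 1, sharp ATE bounds can be estimated with double validity exactly when the model amounts to a single ROC curve. This explains the special position of the MSM. It also shows how to allow unbounded confounders at no loss of robustness, namely by choosing a different curve.

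The characterization has limits. It concerns a binary treatment and a bounded outcome. The model must restrict treatment assignment through one confounder shared by both potential outcomes, and it may not refer to the labels of strata. Restrictions on the outcomes are not covered. Neither are separate restrictions for $Y(0)$ and $Y(1)$, as in Zhang and Zhao (2022). Finally, validity is required for every overlap constant $\epsilon$, and more models may qualify if $\epsilon$ is known.

## Appendix A: Proofs

We write $\psi$ for $\psi_{\mathcal M}$ and give $\mathcal R$ the $L^1[0,1]$ metric.

### A.1 Preparation

**Lemma 1 (ROC curves).**

1. *Each $R\in\mathcal R$ satisfies $R(u)\ge u$, is strictly increasing until it reaches $1$, and is $(1/u)$-Lipschitz on $[u,1]$. The space $\mathcal R$ is compact, and convergence in it is pointwise convergence on $(0,1]$.*
2. *The map $R\mapsto R^*$ is an order-preserving isometry of $\mathcal R$, and $\int R^*=\int R$.*
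3. *The map $\nu\mapsto R_\nu$ is Borel with values in $\mathcal R$, and $R_\nu^*(t)=\max\{\int\tau\,dG_1:0\le\tau\le1,\ \int\tau\,dG_0\le t\}$. Every pair in $\mathcal R\times(0,1)$ has the form $(R_\nu,m(\nu))$.*

*Proof.* Part 1 follows from concavity and the Arzelà–Ascoli theorem. For part 2, the reflection $(u,v)\mapsto(1-v,1-u)$ maps the closed convex region under $R$ onto the region under $R^*$.

For part 3, the set of pairs $(\int\tau\,dG_1,\int\tau\,dG_0)$ is compact and convex, which gives $R_\nu\in\mathcal R$. Replacing $\tau$ by $1-\tau$ gives the formula for $R_\nu^*$. Measurability follows from the dual formula
$$R_\nu(u)=\inf_{c\ge0}\Big[cu+\int\Big\{\frac{1-p}{1-m}-\frac{cp}{m}\Big\}_+\nu(dp)\Big].$$
To realize $(R,e)$, draw $Z$ with mean $e$. Let $U$ be uniform given $Z=1$, and let it have distribution function $R$ given $Z=0$. The likelihood ratio is monotone in $U$, so the ROC curve is $R$. ∎

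### A.2 Proof of Proposition 1

Work conditionally on $X$. The potential outcomes are independent of $Z$ given $\pi$. So $\tau(\pi)=\mathbb P(Y(1)>y\mid\pi)$ satisfies
$$\int\tau\,dG_1=S_1(y),\qquad\int\tau\,dG_0=\mathbb P(Y(1)>y\mid Z=0).$$
This identity and its analogue for $1-Y(0)$ give
$$\mathbb P(Y(1)>y\mid Z=0)\le R_\nu(S_1(y)),\qquad\mathbb P(1-Y(0)>y\mid Z=1)\le R^*_\nu(S_0(y)).\tag{7}$$
Integrating over $y$ shows that the left side of (2) is at most the right side.

Conversely, take a coupling as in (2). Only the joint law of $(X',\nu)$ matters, and the spare coordinate lets us realize it with $\nu=\nu_X$ a function of $X$. Draw $\pi\sim\nu_X$, then $Z\sim\mathrm{Bernoulli}(\pi)$, and an independent uniform $V^*$. Put $U=(\pi,V^*)$ and
$$W_1=G_1([0,\pi))+V^*G_1(\{\pi\}),\qquad W_0=G_0((\pi,1])+V^*G_0(\{\pi\}).$$
With $q_u$ as in Section 5.1, set $Y(1)=q_{W_1}(X,1)$ and $1-Y(0)=q_{W_0}(X,0)$.

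Given $X$ and $Z=z$, the variable $W_z$ is uniform, so the observed law is $P$. The event $\{Y(1)>y\}=\{W_1<S_1(y)\}$ is a randomized test of size $S_1(y)>0$ that selects small values of $\pi$. Since $dG_0/dG_1\propto(1-p)/p$ is decreasing, the Neyman–Pearson lemma gives equality in the first part of (7). The second part is symmetric. ∎

### A.3 Proof of Theorem 1

The implication (i)⇒(ii) is trivial. We prove (ii)⇒(iii) in A.3.1, (iii)⇒(iv) in A.3.2–A.3.4, and (iv)⇒(i) in A.3.5.

#### A.3.1 Refinements cannot be detected

**Lemma 2.** *Let $P'$ refine $P$, with both in $\mathcal P_\epsilon$. For every statistic $T$ of $n$ observations, every $r\in(0,1]$ and every real $t$,*
$$\inf_{Q\in\mathcal U(P,r)}Q^n\big(T\ge\psi(Q)-t\big)\le P^n\big(T\ge\psi(P)+r^2\{\psi(P')-\psi(P)\}-t\big).$$

*Proof.* Split the spare coordinate into independent uniforms $V_1,V_2,V_3$. Let $e'$ be the propensity score under $P'$. Choose a measurable $e^\circ$ with values in $[\epsilon,1-\epsilon]$ such that $(X',e^\circ(X',V_1))$ has the law of $(X',e'(X,W))$. Then $\int_0^1e^\circ(x',v)\,dv=e(x')$.

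For $\omega\in[0,1)^k$, let $Q_\omega$ have the covariate law and outcome model of $P$, and propensity score
$$e_\omega(X)=\begin{cases}e^\circ\big(X',(kV_1+\omega_{\lceil kV_1\rceil})\bmod1\big)&\text{if }V_2\le r^2,\\ e(X')&\text{otherwise.}\end{cases}$$
The coordinate $V_3$ is still spare, so $Q_\omega\in\mathcal U(P,r)$. For every $\omega$, the law of $(e_\omega(X),S(\cdot\mid X))$ mixes the corresponding laws for $P'$ and $P$ with weights $r^2$ and $1-r^2$. By the concavity noted after Proposition 1,
$$\psi(Q_\omega)\ge\psi(P)+r^2\{\psi(P')-\psi(P)\}.$$

Now draw $\omega$ uniformly, and condition on the sampled covariates. If their cells $\lceil kV_1\rceil$ are distinct, the treatments are independent with means $e(X_i)$. Hence $\int Q_\omega^n\,d\omega$ is within $n^2/k$ of $P^n$ in total variation. Bound the infimum by the average over $\omega$ and let $k\to\infty$. ∎

Suppose (iii) fails, with $\gamma=\psi(P')-\psi(P)>0$. Give an outcome-valid estimator the true nuisances of $P$ as its working models, and apply Lemma 2 with $r=1$ and $t=\gamma/2$. The outcome model is correct throughout $\mathcal U(P,1)$, so the left side tends to one. Thus $\hat\psi_n\ge\psi(P)+\gamma/2$ with $P^n$-probability tending to one, and the estimator is not sharp. This proves (ii)⇒(iii).

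#### A.3.2 Merging strata

Assume (iii) until the end of A.3.4. For finite measures $\lambda_1,\lambda_0$ on $(0,1)$, define
$$a(R)=\int\{R(u)-u\}\,\lambda_1(du),\qquad b(R)=\int\{R^*(t)-t\}\,\lambda_0(dt),$$
$$f(R,e)=(1-e)a(R)+e\,b(R).\tag{8}$$
By Lemma 1, $f$ is nonnegative and continuous on $\mathcal R\times[0,1]$. Write $f(\nu)=f(R_\nu,m(\nu))$.

**Lemma 3.** *Let $\xi\in\mathcal M$. Let $\sigma\le\xi$ be a measure of mass $w>0$, and put $\bar e=w^{-1}\int m\,d\sigma$. For every $\delta>0$ there are $\tilde\xi\in\mathcal M$ and a measure $\tilde\sigma\le\tilde\xi$ of mass $w$, concentrated on $\{m=\bar e\}$, such that*
$$\int f\,d\tilde\sigma\ge\int f\,d\sigma-2\delta .$$

*Proof.* By scaling, assume that $\lambda_1$ and $\lambda_0$ have mass at most one and that $\delta<1$. Complete each to a probability measure by adding mass at $1-\delta$. This raises $f$ by at most $\delta$.

Any probability measure on $(0,1)$ is the law of $S_z(y)$, for $y$ uniform, for some survival function obeying Condition 1(b): take its nonincreasing rearrangement. So there is an outcome model for which $(1-e)A+eB$ lies between $f$ and $f+\delta$. Likewise, there is one for which it lies between $0$ and $\delta$.

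Draw $\nu\sim\xi$ and a flag $I\in\{0,1\}$ with $\mathbb P(I=1\mid\nu)=d\sigma/d\xi$. Draw $Z\sim\mathrm{Bernoulli}(m(\nu))$. Use the first outcome model when $I=1$ and the second when $I=0$. Let $P$ have covariates $(I,V)$ with $V$ a spare uniform, and let $P'$ also record $\nu$. Then $P'$ refines $P$, and the two laws have the same $\psi_{\rm unc}$. By (iii) and (2),
$$\psi(P)-\psi_{\rm unc}\ge\psi(P')-\psi_{\rm unc}\ge\int f\,d\sigma .$$

Choose a coupling $\tilde\nu$ that is within $\delta$ of the supremum in (2) for $P$. It has $m(\tilde\nu)=\bar e$ on $\{I=1\}$, and $\mathbb E[If(\tilde\nu)]+\delta\ge\int f\,d\sigma-\delta$. Take $\tilde\xi=\mathrm{Law}(\tilde\nu)$ and $\tilde\sigma=\mathbb P(\tilde\nu\in\cdot\,,I=1)$. ∎

Let $\mathcal S$ be the set of points of $\mathcal R\times[0,1]$ each of whose neighborhoods contains $(R_\nu,m(\nu))$ with positive probability under some $\xi\in\mathcal M$. Its complement is a countable union of open sets that are null for every $\xi\in\mathcal M$. So $\mathcal S$ is compact and carries every $\xi\in\mathcal M$. By Definition 1(a), each slice $\mathcal S_e=\{R:(R,e)\in\mathcal S\}$ contains the diagonal curve.

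**Lemma 4.** *For every $f$ as in (8), the function $h(e)=\max_{R\in\mathcal S_e}f(R,e)$ is concave on $[0,1]$.*

*Proof.* By compactness, $h$ is upper semicontinuous. Take $(R',e')$ and $(R'',e'')$ in $\mathcal S$, and $\theta\in(0,1)$. Let $N'$ and $N''$ be the events that $(R_\nu,m(\nu))$ is within $1/j$ of these two points. Choose $\xi',\xi''\in\mathcal M$ that charge them. For small $w>0$,
$$\sigma=w\{\theta\,\xi'(\cdot\mid N')+(1-\theta)\,\xi''(\cdot\mid N'')\}\le\tfrac12(\xi'+\xi'')\in\mathcal M .$$
Lemma 3 with $\delta\to0$ gives $h(\bar e)\ge w^{-1}\int f\,d\sigma$. As $j\to\infty$, the point $\bar e$ tends to $\theta e'+(1-\theta)e''$. The right side tends to $\theta f(R',e')+(1-\theta)f(R'',e'')$. Upper semicontinuity completes the proof. ∎

#### A.3.3 There is a largest curve

Define the envelope $\bar R(u)=\max\{R(u):(R,e)\in\mathcal S\}$ for $u\in(0,1]$. By Lemma 1 it is nondecreasing and continuous. Extend it continuously to $u=0$.

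**Lemma 5.** *$(\bar R,e)\in\mathcal S$ for some $e$. In particular, $\bar R\in\mathcal R$.*

*Proof.* Let $J=\{u\in(0,1):\bar R(u)<1\}$. If $J$ is empty, choose for each $j$ a curve from $\mathcal S$ that equals $1$ at $1/j$. These curves converge to $\bar R\equiv1$, and compactness gives the claim. Otherwise $J=(0,u_0)$ with $\bar R(u_0)=1$.

For $u\in J$, put $t_u=1-\bar R(u)\in(0,1)$. Any curve $R$ from $\mathcal S$ is strictly increasing on $[0,u]$ and has $R(u)\le\bar R(u)$. Therefore $R^*(t_u)\le1-u$, with equality if and only if $R(u)=\bar R(u)$.

For a nonempty finite set $T\subset J$, let
$$a_T(R)=\sum_{u\in T}\{R(u)-u\},\quad b_T(R)=\sum_{u\in T}\{R^*(t_u)-t_u\},\quad c_T=\sum_{u\in T}\{\bar R(u)-u\}.$$
For curves from $\mathcal S$, both $a_T$ and $b_T$ are at most $c_T$. Each equals $c_T$ exactly when $R=\bar R$ on $T$. Let $E_T$ be the set of $e$ for which some $R\in\mathcal S_e$ agrees with $\bar R$ on $T$. It is closed, by compactness.

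*Step 1: if $E_T$ is nonempty, then $E_T=[0,1]$.* Take $e^*\in E_T$, and apply Lemma 4 to $f=(1-e)a_T$. We have $h(e)\le(1-e)c_T$, with equality at $e^*$ and at $1$. Concavity forces equality on $[e^*,1]$. Hence $[e^*,1)\subset E_T$, and $1\in E_T$ because $E_T$ is closed. The same argument with $f=e\,b_T$ gives $[0,e^*]\subset E_T$.

*Step 2: if $E_T=E_{T'}=[0,1]$, then $E_{T\cup T'}$ is nonempty.* Apply Lemma 4 to $f=(1-e)a_T+e\,b_{T'}$. Then $h(0)=c_T$ and $h(1)=c_{T'}$, so $h(1/2)\ge(c_T+c_{T'})/2$. A maximizer in $\mathcal S_{1/2}$ must have both $a_T=c_T$ and $b_{T'}=c_{T'}$. So $1/2\in E_{T\cup T'}$.

Each $E_{\{u\}}$ is nonempty by the definition of $\bar R$. By induction, $E_T=[0,1]$ for every nonempty finite $T\subset J$. The finite intersection property in the compact set $\mathcal S_{1/2}$ yields a curve that equals $\bar R$ on all of $J$. By continuity and monotonicity, it equals $\bar R$ everywhere. ∎

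#### A.3.4 The largest curve determines the bound

Since $R_\nu\le\bar R$ almost surely under every $\xi\in\mathcal M$, we have $\psi\le\psi_{\bar R}$. Lemma 5 shows only that curves near $\bar R$ are allowed on some possibly tiny part of some population. We first show that they are allowed on almost the whole of a population.

**Lemma 6.** *For every $\eta\in(0,1)$ there are $\xi^0,\xi^1\in\mathcal M$ such that, for $j=0,1$,*
$$\int\|\bar R-R_\nu\|_{L^1}\,d\xi^j\le3\eta,\qquad\Big|\int m\,d\xi^j-j\Big|\le2\eta .$$

*Proof.* Let $a(R)=\int_0^1\{R(u)-u\}\,du$ and $\bar a=a(\bar R)\le1/2$. By Lemma 5, some $\xi'\in\mathcal M$ charges $N=\{a(R_\nu)\ge\bar a-\eta\}$. Let $\iota\in\mathcal M$ describe an unconfounded population with constant propensity $1-\delta$, where $\delta<\eta$. Put
$$\xi=\eta\,\xi'+(1-\eta)\iota,\qquad\sigma=\eta\,\xi'|_N+(1-\eta)\iota,\qquad D=\eta\int_N(1-m)\,d\xi'>0 .$$
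In the notation of Lemma 3, $w\ge1-\eta$ and $w(1-\bar e)=D+(1-\eta)\delta$.

Apply Lemma 3 with $f=(1-e)a$. Since $\int f\,d\sigma\ge D(\bar a-\eta)$, we obtain
$$\frac1w\int a(R_\nu)\,d\tilde\sigma\ge\frac{D(\bar a-\eta)-2\delta}{D+(1-\eta)\delta}.$$
The constant $D$ does not depend on $\delta$, so the right side exceeds $\bar a-2\eta$ for small $\delta$. Because $a\ge0$, it follows that $\int a(R_\nu)\,d\tilde\xi\ge\bar a-3\eta$.

Almost surely, $\bar a-a(R_\nu)=\|\bar R-R_\nu\|_{L^1}$. Also $\int m\,d\tilde\xi\ge w\bar e\ge(1-\eta)(1-\delta)\ge1-2\eta$. So $\xi^1=\tilde\xi$ has both properties.

For $\xi^0$, use propensity $\delta$ in place of $1-\delta$, and use $f=e\,a$. This $f$ has the form (8) because $\int R^*=\int R$. ∎

Now fix $P\in\mathcal P_\epsilon$ and $\eta<\epsilon/2$. There is $\theta(x)\in[0,1]$ such that the mixture $\theta(x)\xi^1+\{1-\theta(x)\}\xi^0$ gives $m$ the mean $e(x)$. Draw $\nu$ from this mixture given $X$. Then draw $Z\sim\mathrm{Bernoulli}(m(\nu))$, and draw $Y$ from the outcome model of $P$.

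Recording $\nu$ as a covariate gives a refinement $P'$ of $P$, and $\mathrm{Law}(\nu)\in\mathcal M$ by convexity. Hence
$$\psi(P)\ge\psi(P')\ge\psi_{\rm unc}(P)+\mathbb E\big[\{1-m(\nu)\}A_X(R_\nu)+m(\nu)B_X(R_\nu)\big].$$
We have $\mathbb E[\|\bar R-R_\nu\|_{L^1}\mid X]\le3\eta$ and $\mathbb E[m(\nu)\mid X]=e(X)$. By Condition 1(b), $A_x$ and $B_x$ are continuous on $\mathcal R$, and they are bounded by one. Letting $\eta\to0$, dominated convergence gives $\psi(P)\ge\psi_{\bar R}(P)$. This proves (iv) with $R=\bar R$.

For uniqueness, take binary outcomes with constant $e$, $S_1=u$ and $S_0=t$. As $t\to1$, the difference $\psi_R-\psi_{\rm unc}$ tends to $(1-e)\{R(u)-u\}$, so the bounds determine $R$.

In a stratumwise model, $\mathcal S$ is the closure of $\{(R_\nu,m(\nu)):\nu\in\mathcal C\}$. The last claim of the theorem therefore follows from Lemma 5.

#### A.3.5 ROC models are doubly valid

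Take $L=n^{1/4}$. Let $\hat q_u$ be the maximum of $1-Lu$ and the upper $u$-quantile of $\hat S$. Let $\hat\rho_z$ be the mean of $g_z$ under $\hat S_z$, and let $\hat\psi_n$ be the sample average of $\phi$. Its variance is $O(L^2/(\epsilon^2n))=o(1)$.

We use Proposition 2, which is proved independently in A.7. If either working model is correct, the last term of (6) vanishes and the bias is $\Delta\ge0$. If $\hat S$ is correct, then $\Delta\to0$ uniformly in $P_n$. This proves (iv)⇒(i). ∎

### A.4 Proof of Corollary 1

The MSM is an ROC model, which gives sufficiency.

For necessity, Theorem 1 gives $\nu_j\in\mathcal C$ with $R_{\nu_j}\to R$. Let $\nu_j'$ have the same mean as $\nu_j$ and be supported on the endpoints of its support. Then $\nu'_j\in\mathcal C$. Its curve has the form (4), with limits given by the extreme odds ratios of $\nu_j$. Hence $R_{\nu_j}\le R_{\nu_j'}\le R$, and $R_{\nu'_j}\to R$.

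The family (4) is a continuous image of the compact set $[1,\infty]^2$. It is therefore closed and contains $R$. Finally, reflection exchanges $\Lambda_1$ and $\Lambda_2$, and a symmetric model has $R=R^*$. The limits are determined by the curve unless it is the diagonal, in which case we take both equal to one. ∎

### A.5 Proof of Theorem 2

By Theorem 1, some refinement has $\gamma=\psi(P')-\psi(P)>0$. Part (ii) is Lemma 2 with $t=0$. With $t=\gamma r^2/2$, the lemma gives
$$\sup_{Q\in\mathcal U(P,r)}Q^n\big(T<\psi(Q)-t\big)+P^n\big(T\ge\psi(P)+t\big)\ge1.$$
Since $P\in\mathcal U(P,r)$, this proves (i). ∎

### A.6 Proof of Theorem 3

Let $H(e,S)$ be the supremum of $(1-e)A(R_\nu)+eB(R_\nu)$ over $\nu\in\mathcal C$ with mean $e$. The supremum of a bounded Borel function over the sections of a Borel set is universally measurable and has universally measurable near-maximizers (Bertsekas and Shreve, 1978, Propositions 7.47 and 7.50). So (2) gives
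$$\psi(P)=\psi_{\rm unc}(P)+\mathbb E\big[H\big(e(X),S(\cdot\mid X)\big)\big].$$
If every $H(\cdot,S)$ were concave, Jensen's inequality would give Theorem 1(iii). Hence we can fix $S$ such that $H=H(\cdot,S)$ is continuous and not concave. There is then a smooth probability density $\chi$, compactly supported in $(0,1)$, with $\int\chi''H>0$.

The remaining construction follows Birgé and Massart (1995). Let $\zeta\ne0$ be smooth and compactly supported in $(0,1)^d$, with $\zeta$ and $-\zeta$ equally distributed under Lebesgue measure. Put
$$D_\delta(e)=\int_{[0,1]^d}H(e+\delta\zeta(x))\,dx-H(e).$$
A change of variables and a Taylor expansion of $\chi$ give
$$\int\chi D_\delta=\tfrac12\delta^2\int\zeta^2\int\chi''H+o(\delta^2).$$
So for small $\delta$, some $e_\delta$ in the support of $\chi$ has $D_\delta(e_\delta)\ge c_0\delta^2$, where $c_0>0$ is fixed.

Let $M=\lceil n^{2/(4s+d)}\rceil$ and $\delta=c_1M^{-s}$. For signs $\omega_j$ indexed by $j\in\{0,\dots,M-1\}^d$, set
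$$e_\omega(x)=e_\delta+\delta\sum_j\omega_j\zeta(Mx-j).$$
For small $c_1$ and $\epsilon$, these functions and the constant $e_\delta$ lie in $\mathcal H$. The bound at each $e_\omega$ exceeds the bound at $e_\delta$ by exactly $D_\delta(e_\delta)$.

Compare the uniform mixture over $\omega$ with the law at $e_\delta$. The likelihood ratio has second moment
$$\mathbb E_{\omega,\omega'}\Big(1+\frac{\delta^2\int\zeta^2}{e_\delta(1-e_\delta)M^d}\sum_j\omega_j\omega_j'\Big)^n\le\exp(Cn^2\delta^4M^{-d})\le\exp(Cc_1^4).$$
For small $c_1$, the total variation distance is therefore at most $\alpha$. Under the mixture, the confidence limit exceeds the bound at $e_\delta$ by $c_0\delta^2$ with probability at least $1-\alpha$. At $e_\delta$, it does so with probability at least $1-2\alpha$. Since $\delta^2\asymp n^{-4s/(4s+d)}$, the result follows. ∎

### A.7 Proof of Proposition 2

Fix $x$ and $z$. As in Rockafellar and Uryasev (2000), consider
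$$\ell_u(q)=uq+\int_q^1S_z(y\mid x)\,dy .$$
This function is convex with right derivative $u-S_z(q\mid x)$. Its minimum over $[0,1]$ is attained at $q_u$ and equals $\int_0^1\min\{S_z(y\mid x),u\}\,dy$. By (5) and Tonelli's theorem,
$$\varrho_z(x)-\rho_z(x)=\int\{\ell_u(\hat q_u)-\ell_u(q_u)\}\,\kappa_z(du)\ge0.\tag{9}$$
Truncation changes $q_u$ only when $u<1/L$. It then raises $\ell_u$ by at most $u$, because the slope is at most $u$. This gives the bound on $\Delta$.

Finally, the terms of $\mathbb E[\phi\mid X]$ that involve $g_z$ or $\hat\rho_z$ are
$$e_{1-z}\hat\rho_z+\frac{e_z\hat e_{1-z}}{\hat e_z}(\varrho_z-\hat\rho_z)=e_{1-z}\varrho_z+\frac{e_z-\hat e_z}{\hat e_z}(\varrho_z-\hat\rho_z).$$
Summing over $z$ and comparing with (3) gives (6). ∎

### A.8 Proof of Theorem 4

Let $\bar\Delta\ge0$ be the average of $\Delta(\hat q)$ over folds, weighted by fold size. Every version of $\phi$ below is uniformly bounded.

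**Part (i).** Apply Chebyshev's inequality conditionally on the training folds, and the Cauchy–Schwarz inequality in (6). This gives $\hat\psi=\psi_R(P)+\bar\Delta+o_P(1)$. Since $\ell_u$ is 1-Lipschitz, (9) gives $\bar\Delta=o_P(1)$ under the quantile condition.

**Part (ii).** By Jensen's inequality and overlap, $\varrho_z$ converges in $L^2$. Hence so does $\hat\rho_z$, and $\|\phi(\cdot\,;\hat\eta)-\bar\phi\|_2=o_P(1)$ for a fixed function $\bar\phi$. The conditional Chebyshev and Markov inequalities, together with (6), give
$$\hat\psi-\psi_R(P)=\frac1n\sum_i(\bar\phi_i-\mathbb E\bar\phi)+\bar\Delta+o_P(n^{-1/2}),\qquad n\hat\sigma^2=\mathrm{Var}(\bar\phi)+o_P(1).\tag{10}$$
Given $(X,Z)$, each $\phi$ equals $\tilde Y$ plus a nondecreasing function of $\tilde Y$. So $\mathrm{Var}(\bar\phi)\ge\mathbb E[\mathrm{Var}(Y\mid X,Z)]>0$. Dropping the nonnegative term $\bar\Delta$ and applying the central limit theorem proves the claim.

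**Part (iii).** The lower bound on the density gives $q_u\ge1-Lu$, so $|\hat q_u-q_u|\le Lu$. For any $\delta>0$, the $L^2$ distance from $g_z$ to its value at the true quantiles is at most
$$L\int_{(0,\delta)}u\,\kappa_z(du)+\kappa_z([\delta,1])^{1/2}\Big\{\int\|\hat q_u(\cdot,z)-q_u(\cdot,z)\|_2^2\,\kappa_z(du)\Big\}^{1/2}.$$
This distance is therefore $o_P(1)$. So (10) holds with $\bar\phi=\phi_0$, the function $\phi$ at the true nuisances.

The derivative of $\ell_u$ is $L$-Lipschitz and vanishes at $q_u$. Hence $\ell_u(\hat q_u)-\ell_u(q_u)\le L(\hat q_u-q_u)^2/2$, and $\bar\Delta=o_P(n^{-1/2})$ by (9). This proves asymptotic linearity and exact limiting coverage.

For efficiency, let $dP_t=(1+ts)\,dP$ with $s$ bounded and of mean zero. Let $\phi_t$ use the true nuisances of $P_t$, which obey the truncation with constant $2L$ for small $t$. Apply (6) twice: under $P_t$ with the nuisances of $P$, and under $P$ with those of $P_t$. In both cases the product term is $O(t^2)$ and $\Delta\ge0$. Since $\mathbb E_{P_t}\phi_t=\psi_R(P_t)$, we get
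$$t\,\mathbb E[\phi_ts]-O(t^2)\le\psi_R(P_t)-\psi_R(P)\le t\,\mathbb E[\phi_0s]+O(t^2).$$
The quantiles are continuous in $t$, and the integrand of $g_z$ is at most $(1+2L)u$. So $\phi_t\to\phi_0$ pointwise and boundedly. The pathwise derivative is therefore $\mathbb E[\phi_0s]$, and $\phi_0-\psi_R(P)$ is the efficient influence function. ∎

### A.9 Proof of Corollary 2

In each case, suppose the model is equivalent to the ROC model with curve $R$. By Theorem 1, $R$ dominates the permitted curves. In the stratumwise cases it is also a limit of them. Note that $R\equiv1$ gives Manski's bound.

**(a)** A two-segment curve with vertex $(u,v)$ is permitted exactly when $v\le\Gamma u/\{1+(\Gamma-1)u\}$. As in A.4, such curves dominate all other permitted curves. So $R(u)=\Gamma u/\{1+(\Gamma-1)u\}$. This is strictly concave and not of the form (4), contradicting Corollary 1.

**(b)** As $e\to1$, both models permit curves (4) with $\Lambda_2=\infty$ and $\Lambda_1\to\infty$. So $R\equiv1$. But at a small constant propensity score, $\Lambda_2$ is finite and the bound is strictly below Manski's.

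**(c)** Suppose $R\not\equiv1$, and let $J=\{u\in(0,1):R(u)<1\}$. Since $\delta>0$, the curve $R$ is not the diagonal. We can therefore choose $u\in J$ such that $R$ differs from the broken line through $(0,0)$, $(u,R(u))$ and $(1,1)$. By concavity, $R$ lies strictly above this line at some $u'\in J$.

Consider the pair of three-point distributions whose cumulative probabilities are given by the points $(u,R(u))$ and $(u',R(u'))$. All six masses are positive. The pair is a limit of randomized coarsenings of permitted pairs, so both of its divergences are at most $\delta$.

Deleting the cut at $u'$ merges two cells with different likelihood ratios. By strict convexity, this strictly lowers both divergences. The vertex $(u,R(u))$ can thus be raised slightly within the model, which contradicts domination by $R$.

**(d)** Any two-point law in $(0,1)$ is permitted on a small enough fraction of the population. The curves of these laws approach $1$, so $R\equiv1$. ∎

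### A.10 Proof of Proposition 3

By separability and monotone convergence, it suffices to treat finite subsets of $\mathcal K_0$ and $\mathcal K_1$. Choose measurable maximizers of $A_x$ and $B_x$ from these subsets. Approximate them by the curves of finitely many laws $\nu^0_x,\nu^1_x\in\mathcal C$ whose means are near $0$ and $1$, respectively.

Given $X$, draw $\nu\in\{\nu^0_X,\nu^1_X\}$ with weights that make $\mathbb E[m(\nu)\mid X]=e(X)$. Recording $\nu$ as a covariate, as in A.3.4, gives a refinement $P'$. As the approximation improves, the weights tend to $1-e(X)$ and $e(X)$. By (2), the limit inferior of $\psi(P')$ is at least the stated expression.

Finally, Lemma 2 with $r=1$ and any $t>0$ shows that every outcome-valid estimator satisfies $\hat\psi_n\ge\psi(P')-o_P(1)$ under $P$. ∎
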